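# A Short Proof of the Wavelet Representation of Feedforward Neural Networks Using a Double-Angle Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Pati and Krishnaprasad: every function in $L^2(\mathbb R)$ is represented by a network with one, countably infinite, hidden layer of logistic sigmoids, whose weights are read off from an affine frame expansion. The original proof uses Daubechies' frame criterion and checks its hypotheses numerically. We observe that, by the double-angle formulas, the derivative of the sigmoidal wavelet transform at one scale is bounded in norm by the transform at the next scale. A comparison with step functions then gives both frame inequalities. For sigmoids with slope parameter $q>0$, the proof applies to dilation stepsize $2$ and every translation stepsize $0<b<\pi/q$. This contains the case $q=2$, $0<b\le 0.57$ of the original paper.

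## 1 Introduction

A hidden node of a feedforward network applies a fixed activation function to a dilated and translated input. Pati and Krishnaprasad [11] used this fact to read a network as a wavelet expansion. They combined a few logistic sigmoids into a wavelet $\psi$ and concluded, in their Theorem 4.1, that every $f\in L^2(\mathbb R)$ has the network representation

$$f=\sum_{m,n\in\mathbb Z}\langle f,S^{-1}\psi_{mn}\rangle\,\psi_{mn},\qquad \psi_{mn}(x)=2^{n/2}\psi(2^nx-mb),\tag{1}$$

where $S$ is the frame operator. The substance of the theorem is that $\{\psi_{mn}\}$ is a frame. In [11, Appendix A] this is obtained for one choice of $\psi$ and for $0<b\le0.57$, from a theorem of Daubechies [2] and plots of the infinite sums which appear in its hypotheses.

Our purpose is to prove the frame property directly, for the same wavelet and for a range of stepsizes which includes theirs. We use Plancherel's theorem, the Cauchy–Schwarz inequality and Euler's beta integral. No frame criterion or numerical computation is needed.

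The method comes from Gröchenig's work on sampling [4, 5]. If the derivative of a function is small compared with the function, then the function is close to the step function formed from its samples. For bandlimited functions the derivative is controlled by Bernstein's inequality. The sigmoidal wavelet is not bandlimited, and our contribution is to notice that a double-angle formula supplies a substitute.

Sections 2 and 3 say what is meant by a network representation and recall why a frame gives an expansion. Section 4 contains the proof, which ends in Theorem 4.1. Other approaches are compared in Section 5, and two variations are recorded in Appendix A.

## 2 Functional Representation by Feedforward Networks

Fix $p,d,q>0$. Following [11], let

$$s(x)=\frac1{1+e^{-qx}},\qquad \varphi(x)=s(x+d)-s(x-d),\qquad \psi(x)=\varphi(x+p)-\varphi(x-p).\tag{2}$$

The case worked out in [11] is $(p,d,q)=(1,1,2)$, where $\psi(x)=s(x+2)-2s(x)+s(x-2)$.

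A network with one input, one hidden layer and one linear output node computes a sum of terms $c\,s(wx+I)$. Here $w$ is the input weight of a hidden node, $I$ is its bias and $c$ is its output weight. By (2),

$$c_{mn}\psi_{mn}(x)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,2^{n/2}c_{mn}\;s(2^nx-mb+\sigma p+\tau d).\tag{3}$$

Each term of a wavelet series is therefore computed by a group of four hidden nodes, or three if $p=d$. As in [11], a network *represents* $f$ if the series of these groups converges to $f$ in $L^2(\mathbb R)$. The grouping is needed because $s\notin L^2(\mathbb R)$.

## 3 Frames and Frame Expansions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$. The Fourier transform is $\widehat g(\omega)=\int g(x)e^{-i\omega x}dx$, so that $\|\widehat g\|^2=2\pi\|g\|^2$. The following definition and its consequence (5) are due to Duffin and Schaeffer [3]. We include the argument for completeness.

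**Definition 3.1** *A countable family $\{h_k\}\subset L^2(\mathbb R)$ is a frame with bounds $0<A\le B<\infty$ if*

$$A\|f\|^2\le\sum_k|\langle f,h_k\rangle|^2\le B\|f\|^2\qquad\text{for all } f\in L^2(\mathbb R).\tag{4}$$

For a frame, $Tf=(\langle f,h_k\rangle)_k$ defines a bounded operator into $\ell^2$. Its adjoint sends the $k$th unit vector to $h_k$. Hence $T^*c=\sum_kc_kh_k$ for every $c\in\ell^2$, with unconditional convergence. The *frame operator* $S=T^*T$ is self-adjoint, and (4) gives $\|\mathrm{Id}-S/B\|\le1-A/B<1$. So $S$ has a bounded self-adjoint inverse, and

$$f=T^*TS^{-1}f=\sum_k\langle f,S^{-1}h_k\rangle\,h_k.\tag{5}$$

## 4 Affine Frames of Sigmoids

### 4.1 A Double-Angle Formula

We first compute $\widehat\psi$. Euler's beta integral and reflection formula give

$$\int_0^1u^{-z}(1-u)^z\,du=\Gamma(1-z)\Gamma(1+z)=\frac{\pi z}{\sin\pi z},\qquad |\operatorname{Re}z|<1.$$

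The substitution $u=s(x)$ turns $\int s'(x)e^{-i\omega x}dx$ into this integral with $z=i\omega/q$, so $\widehat{s'}(\omega)=(\pi\omega/q)/\sinh(\pi\omega/q)$. Since $\varphi=s'*\mathbf 1_{[-d,d]}$, we have $\psi\in L^1\cap L^2$ and

$$\widehat\psi(\omega)=2i\sin(p\omega)\,\frac{2\sin(d\omega)}{\omega}\,\widehat{s'}(\omega)=\frac{4\pi i}{q}\,\frac{\sin(p\omega)\sin(d\omega)}{\sinh(\pi\omega/q)}.\tag{6}$$

Each factor on the right has a double-angle formula, so

$$\widehat\psi(2\omega)=\frac{2\cos(p\omega)\cos(d\omega)}{\cosh(\pi\omega/q)}\,\widehat\psi(\omega).$$

Because $\cosh u\ge1+u^2/2\ge\sqrt2\,|u|$, we obtain the inequality on which the proof rests:

$$|2\omega\,\widehat\psi(2\omega)|\le\frac{\sqrt8\,q}{\pi}\,|\widehat\psi(\omega)|\qquad(\omega\in\mathbb R).\tag{7}$$

### 4.2 The Frame Inequalities

Let $0<b<\pi/q$, and put $\theta=bq/\pi<1$. For $f\in L^2(\mathbb R)$ and $n\in\mathbb Z$ define

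$$F_n(t)=\int_{\mathbb R}f(x)\,2^{n/2}\psi(2^nx-t)\,dx,\qquad\text{so that}\qquad F_n(mb)=\langle f,\psi_{mn}\rangle.$$

As a convolution of two $L^2$ functions, $F_n$ is continuous. Its Fourier transform is $2^{n/2}\widehat f(2^n\omega)\overline{\widehat\psi(\omega)}$. Since $\widehat\psi$ decays exponentially, $F_n$ is continuously differentiable, and Plancherel's theorem gives

$$\|F_n\|^2=\frac1{2\pi}\int|\widehat f(\xi)|^2\,|\widehat\psi(2^{-n}\xi)|^2d\xi,\qquad
\|F_n'\|^2=\frac1{2\pi}\int|\widehat f(\xi)|^2\,|2^{-n}\xi\,\widehat\psi(2^{-n}\xi)|^2d\xi.\tag{8}$$

**Step I** *(The functions $F_n$ carry the energy of $f$.)* Let $E(\xi)=\sum_n|\widehat\psi(2^{-n}\xi)|^2$. By (6), $|\widehat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})$ for some constant $C$. The series therefore converges uniformly on $[1,2]$, and $E$ is continuous there. It is also positive there, because $\widehat\psi(\omega)\ne0$ for all small $\omega\neq0$. Let $\alpha>0$ and $\beta<\infty$ be its minimum and maximum on $[1,2]$. Since $E(2\xi)=E(\xi)=E(-\xi)$, we have $\alpha\le E(\xi)\le\beta$ for all $\xi\ne0$. Summing the first identity in (8) gives

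$$\alpha\|f\|^2\le\sum_n\|F_n\|^2\le\beta\|f\|^2.\tag{9}$$

**Step II** *(The samples carry the energy of the $F_n$.)* Let $G_n$ be the step function equal to $F_n(mb)$ on $[mb-b/2,\,mb+b/2)$. For $c=mb$, the Cauchy–Schwarz inequality applied to $F_n(t)-F_n(c)=\int_c^tF_n'$ gives

$$\int_c^{c+b/2}|F_n(t)-F_n(c)|^2dt\le\int_c^{c+b/2}(t-c)\,dt\int_c^{c+b/2}|F_n'|^2=\frac{b^2}8\int_c^{c+b/2}|F_n'|^2.$$

The same estimate holds on $[c-b/2,c]$. We add these estimates over $m$, and then use (7) with $\omega=2^{-n-1}\xi$ in (8). The result is

$$\|F_n-G_n\|\le\frac b{\sqrt8}\,\|F_n'\|\le\theta\,\|F_{n+1}\|.\tag{10}$$

Squaring and summing over all $n\in\mathbb Z$ removes the shift of index, and leaves $\sum_n\|F_n-G_n\|^2\le\theta^2\sum_n\|F_n\|^2$. The last sum is finite by (9). Hence the triangle inequality in $\ell^2(\mathbb Z;L^2(\mathbb R))$ yields

$$(1-\theta)^2\sum_n\|F_n\|^2\le\sum_n\|G_n\|^2\le(1+\theta)^2\sum_n\|F_n\|^2.\tag{11}$$

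The middle term equals $b\sum_{m,n}|\langle f,\psi_{mn}\rangle|^2$. Thus (9) and (11) are the frame inequalities. Together with (5) and (3), they prove the following theorem.

**Theorem 4.1** *Let $p,d,q>0$ and $0<b<\pi/q$. Let $\psi$ be given by (2), and let $\alpha,\beta$ be the constants of Step I. Then the functions $\psi_{mn}(x)=2^{n/2}\psi(2^nx-mb)$, $m,n\in\mathbb Z$, form a frame for $L^2(\mathbb R)$ with bounds*

$$A=\frac\alpha b\Big(1-\frac{bq}\pi\Big)^2,\qquad B=\frac\beta b\Big(1+\frac{bq}\pi\Big)^2.$$

*Every $f\in L^2(\mathbb R)$ has the expansion (1), which converges unconditionally in $L^2(\mathbb R)$. Consequently $f$ is represented, in the sense of Section 2, by a network with one hidden layer of sigmoids. Its node $(m,n,\sigma,\tau)$ has input weight $2^n$, bias $-mb+\sigma p+\tau d$ and output weight $\sigma\tau\,2^{n/2}\langle f,S^{-1}\psi_{mn}\rangle$.*

**Remarks:**

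(a) For $(p,d,q)=(1,1,2)$ the theorem allows $0<b<\pi/2$. It therefore contains Theorem 4.1 of [11], for all the stepsizes given in the appendix of that paper.

(b) We do not claim that $\pi/q$ is optimal, or that it exceeds what Daubechies' criterion can give numerically. The criterion is printed in [11] with frequency shifts $k/b$, whereas the Fourier convention used there and here calls for $2\pi k/b$. The value $0.57$ may therefore understate its reach.

(c) If $f$ is real-valued then so are the output weights, since $S$ commutes with complex conjugation.

## 5 Conclusions and Discussion

We have obtained the representation theorem from the pointwise inequality (7) and the step-function estimate (10). It is useful to compare this with the other routes known to us, counting the work inside the results on which they rely.

The route of [11] passes through Daubechies' criterion [2]. That criterion is proved by expanding $\sum|\langle f,\psi_{mn}\rangle|^2$ by Poisson summation into a main term and an infinite series of cross terms. The main term is the one treated in our Step I. The cross terms are bounded through the quantities

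$$\sup_\omega\sum_n|\widehat\psi(2^n\omega)|\,|\widehat\psi(2^n\omega+2\pi k/b)|,\qquad k\ne0,$$

and their total contribution must be shown to be smaller than $\alpha$. Decay estimates achieve this for sufficiently small $b$. To reach a stated value such as $0.57$, one needs quantitative estimates of these suprema and of $\alpha$, and [11] takes them from plots. The sharper criteria of Lemvig and van Velthoven [9] have the same structure. In Section 4 there are no cross terms. Moreover the value of $\alpha$ plays no part in the choice of $b$, because (10) bounds the error by the transform itself.

The closest earlier argument is that of Gröchenig, who used step functions with the inequalities of Wirtinger and Bernstein to sample bandlimited functions [4], and carried the method over to wavelet transforms [5]. The first inequality in (10) and the passage to (11) are elementary forms of that argument. Sun and Zhou [13] also use derivative estimates of Wirtinger type, to obtain frames from general classes of wavelets on sufficiently dense grids. Step I is the standard stability estimate for the dyadic wavelet transform (see Mallat and Zhong [10]). Formula (6) appears, up to sign, in [11]. The factorization of $\widehat{s'}(2\omega)$ behind (7) is an instance of the known self-decomposability of the logistic distribution (see [8]). What we have not found in earlier work is the use of this factorization as a Bernstein inequality between consecutive scales. It is this use which gives an explicit range of stepsizes without evaluating any sum over scales.

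Wavelet frames have also been built from activation functions by Shaham, Cloninger and Coifman [12] and by Hur, Lim and Lim [7]. Those constructions apply in higher dimensions, but they use other wavelets and rest on a frame theorem for spaces of homogeneous type. The density theorems of [1, 6] give approximation by sigmoidal networks, but not the expansion (1) or its formula for the weights.

## Appendix

## A Other Translations and Dilations

The following variations are not needed for Theorem 4.1.

### A.1 Nonuniform Translations

Let $0<\delta\le b<\pi/q$. For each $n$, let $(t_{mn})_{m\in\mathbb Z}$ satisfy $\delta\le t_{m+1,n}-t_{mn}\le b$. In Step II, let $G_n(t)$ be the value of $F_n$ at the point $t_{mn}$ nearest to $t$. Each step extends at most $b/2$ to either side of its sample point, so (10) and (11) still hold. Each step has length between $\delta$ and $b$, so

$$\delta\sum_m|F_n(t_{mn})|^2\le\|G_n\|^2\le b\sum_m|F_n(t_{mn})|^2.$$

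Hence $\{2^{n/2}\psi(2^nx-t_{mn})\}$ is a frame with bounds $\alpha(1-\theta)^2/b$ and $\beta(1+\theta)^2/\delta$. In particular, the groups of hidden nodes need not have equally spaced biases.

### A.2 Arbitrary Dilation Stepsizes

Let $a>1$, and define $F_n$ with $a$ in place of $2$. Put

$$E_a(\xi)=\sum_n|\widehat\psi(a^{-n}\xi)|^2,\qquad H_a(\xi)=\sum_n|a^{-n}\xi\,\widehat\psi(a^{-n}\xi)|^2.$$

As in Step I, both functions are even, invariant under $\xi\mapsto a\xi$, and continuous and positive on $[1,a]$. So (9) holds with new constants, and $K=\max_{[1,a]}(H_a/E_a)^{1/2}$ is finite. The analogue of (8) gives $\sum_n\|F_n'\|^2\le K^2\sum_n\|F_n\|^2$. For $0<b<\sqrt8/K$, the first inequality in (10) then gives (11) with $\theta=bK/\sqrt8<1$. Thus $\{a^{n/2}\psi(a^nx-mb)\}$ is a frame for these $b$, and the network representation follows as before.
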